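\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{How Much Feedback Does Conflict Resolution Need?\\
Rounds and Delays on Channels with Simultaneous Successful Transmissions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
At most $k$ out of $n$ stations wish to transmit over a channel on which a slot succeeds if at most $d<k$ stations use it. When every success is acknowledged at once, De Bonis's deterministic non-adaptive algorithm resolves all conflicts in $O(\frac kd\log\frac{2n}k)$ slots, and this is now known to be optimal. Her algorithm needs acknowledgments about $\log(k/d)$ times. We determine how far this requirement can be reduced.

Suppose that the slots form $R$ rounds and that acknowledgments arrive only between rounds. Let $\theta=\max\{2d,k^{1/(2^R-1)}\}$. For all $d<k\le n$ and all $R$, we show that the optimal number of slots is $\min\{\frac nd,\frac{k\theta}{d^2}\log\frac{n\theta}k\}$ up to a factor $O(\log\theta)$. It follows that, for $n\ge kd$ and $n/k\to\infty$, $\log_2\log_{2d}k\pm O(1)$ rounds are necessary and sufficient to match immediate feedback up to a constant factor. For $n\ge kd$ we also treat acknowledgments that are delayed by any given number of slots. We find the optimal time up to a constant factor, as the minimum of an explicit expression and the optimal time without feedback. The algorithms rest on shorter $(k,m,d,n)$-selectors. The lower bounds rest on a construction of nested sets of stations, each of which blocks the next one for a whole round.
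\end{abstract}

\section{Introduction}

In the conflict resolution problem, $n$ stations share a slotted channel, and an unknown set of at most $k$ of them is \emph{active}, that is, has a message to send. We work in the model of De Bonis \cite{db}, which describes receivers that can decode several packets at once. If at most $d$ stations transmit in a slot, all of them succeed. If more than $d$ transmit, none does. A non-adaptive algorithm is a $t\times n$ Boolean matrix. All active stations start in slot 1, and station $x$ transmits in the slots where column $x$ has a 1 until it is told that it has succeeded. The algorithm \emph{resolves conflicts} if, for every active set of size at most $k$, each active station succeeds within the $t$ slots.

With immediate feedback the optimal order of $t$ is known. Put
$$t^*=\frac kd\log\frac{2n}k ,$$
where, as everywhere below, $\log$ is to base 2. Koml\'os and Greenberg \cite{kog} showed that $O(t^*)$ slots suffice for $d=1$. De Bonis \cite{db} extended this to every $d$, and proved a lower bound that is weaker by essentially a factor $\log(k/d)$. Zhang \cite[Corollary 3]{zhang} recently closed the gap:
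\begin{equation}\label{eq:zhang}
\mbox{for $1\le d<k\le n$, the optimal length with immediate feedback is $\Theta(t^*)$.}
\end{equation}
Without any feedback the problem is much more expensive. For $d=1$ the matrix must then be a superimposed code \cite{ks}. For $n\ge k^2$ its optimal length is $O(k^2\log n)$ and $\Omega(k^2\log n/\log k)$ \cite{dr,rus,fur}.

This paper studies what lies between these two extremes. We consider two ways of restricting the feedback.
\begin{itemize}
\item In an \emph{$R$-round algorithm} the slots are divided in advance into at most $R$ intervals, called rounds. A station learns of a success only at the end of the round, and keeps following its column until then. We denote by $t_R(k,d,n)$ the least total number of slots needed to resolve conflicts. Thus $t_1(k,d,n)$ is the optimum without feedback.
\item With \emph{delay $\Delta\ge1$}, a station whose first success is in slot $i$ is silent from slot $i+\Delta$ on. We denote the optimal length by $t^{(\Delta)}(k,d,n)$. The case $\Delta=1$ is the model of \cite{db}.
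\end{itemize}
The first restriction is suggested by the algorithm of \cite{db} itself. That algorithm concatenates about $\log(k/d)$ matrices, called $(k,m,d,n)$-selectors, each of which halves the bound on the number of active stations. It needs feedback only between consecutive selectors. By (\ref{eq:zhang}) the order of its length cannot be improved. We ask how far the selectors, and the number of them, can be improved.

\subsection{Our results}

All implied constants in the following theorems are absolute. The first theorem gives the trade-off between slots and rounds.

\begin{theorem}\label{thm:trade}
Let $1\le d<k\le n$ and $R\ge1$ be integers. Put
$$\theta=\max\big\{2d,\;k^{1/(2^R-1)}\big\},\qquad F=\frac{k\theta}{d^2}\log\frac{n\theta}k .$$
Then $t_R(k,d,n)=O(\min\{n/d,\,F\})$ and $t_R(k,d,n)=\Omega(\min\{n/d,\,F/\log\theta\})$.
\end{theorem}

The term $n/d$ corresponds to the round robin schedule, which serves $d$ stations per slot. Apart from this term and logarithmic factors, one, two and three rounds cost $k^2/d^2$, $k^{4/3}/d^2$ and $k^{8/7}/d^2$ slots, as long as these quantities exceed $k/d$. So the speedup, which is linear in $d$ with immediate feedback, is quadratic in $d$ when feedback is scarce.

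The gap in Theorem \ref{thm:trade} is $\log\theta$ and not $\log k$, so it shrinks as $R$ grows. This lets us find the number of rounds needed for optimal time up to an additive constant.

\begin{theorem}\label{thm:rounds}
Let $1\le d<k\le n$ be integers.
\begin{itemize}
\item[(i)] If $n\ge kd$ and $R\ge\log(1+\log_{2d}k)$, then $t_R(k,d,n)=O(t^*)$.
\item[(ii)] Let $A\ge1$. If $t_R(k,d,n)\le At^*$ and $t_R(k,d,n)<n/(2d)$, then
$$R\ge\log\log_{2Ad}k-O(1).$$
\end{itemize}
\end{theorem}

For fixed $A$, the second hypothesis in (ii) follows from the first once $n/k$ is large. In the model of Koml\'os and Greenberg, with $n/k\to\infty$, the answer is therefore $\log\log k\pm O(1)$ rounds. If $d=\lceil k^\alpha\rceil$ for a fixed $\alpha\in(0,1)$, and $n\ge k^2$ with $k\to\infty$, Theorem \ref{thm:trade} gives the exact answer $\lceil\log(1+1/\alpha)\rceil$.

For delayed feedback we obtain the following.

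\begin{theorem}\label{thm:delay}
Let $1\le d<k$, $n\ge kd$ and $\Delta\ge1$ be integers, and put $D=2d(1+\Delta/t^*)$. Then
$$t^{(\Delta)}(k,d,n)=\Theta\Big(\min\big\{t_1(k,d,n),\;\;t^*+\Delta\log(2+\log_Dk)\big\}\Big).$$
\end{theorem}

The last theorem concerns the minimum size $t_{sel}(k,m,d,n)$ of a selector, that is, of a single round that serves at least $m$ of any $k$ stations. In \cite{db} this quantity is bounded for $m<k/2+1$.

\begin{theorem}\label{thm:sel}
Let $1\le d\le m\le k\le n$ be integers, and put $r=k-m+1$. Then
$$t_{sel}(k,m,d,n)=O\Big(\Big(\frac kd+\frac{k^2}{d^2r}\Big)\log\frac{2nd}k\Big).$$
There is an absolute constant $c>0$ such that, if $r\le k/(320d)$, then
$$t_{sel}(k,m,d,n)>\min\Big\{\frac{n-k}d,\;\;\frac{c\,k^2}{d^2r}\cdot\frac{\log\big(n/(k(d+1)^2)\big)}{\log\big(k/(dr)\big)}\Big\}.$$
\end{theorem}

Hence, for $n\ge k(d+1)^3$ and $n/k\to\infty$, a selector of size $O(t^*)$ can divide the number of active stations by $d$, and it cannot divide it by more than $O(d)$.

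Our main contribution concerns two or more rounds. For $d=1$, bounds of the form in Theorem \ref{thm:sel} are known \cite{dgv,ck}. We make no claim of priority for the case without feedback, and refer to \cite{db19,dv} for further work on selectors for multi-packet reception. Doubly exponential progress is familiar from parallel maximum finding \cite{val} and from the peeling of random hypergraphs \cite{jmt}. Here we must show that no matrix makes faster progress on all active sets.

The lower bound uses three ideas from earlier work. The greedy removal of heavy columns goes back to Ruszink\'o \cite{rus}. Spread distributions, and the device of passing to a maximal kernel, come from work on sunflowers and thresholds \cite{alwz,fknp}. Repairing overlapping random covers with reserve columns is also a step in \cite{zhang}. The only outside result that we use without proof is (\ref{eq:zhang}), and Theorems \ref{thm:rounds} and \ref{thm:sel} do not depend on it.

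Section \ref{sec:defi} defines the combinatorial structures and relates them to algorithms. Section \ref{sec:bounds} gives first the constructions and then the non-existence result, from which the four theorems follow.

\section{Combinatorial Structures}\label{sec:defi}

Write $[n]=\{1,\dots,n\}$ and $q=d+1$. Fix a $t\times n$ Boolean matrix $M$. For a station $x$, let $C_x\subseteq[t]$ be the set of rows in which column $x$ has a 1. For $S\subseteq[n]$, let $U(S)=\bigcup_{x\in S}C_x$. The \emph{weight of row $i$ in $S$} is the number of $x\in S$ with $i\in C_x$.

\begin{definition}
For $S\subseteq[n]$, let $\partial S$ be the set of those $x\in S$ for which every row of $C_x$ has weight at least $q$ in $S$. The set $S$ is \emph{$(j,r)$-resistant} if $|\partial^jS|\ge r$, where $\partial^j$ is the $j$-th iterate of $\partial$.
\end{definition}

Clearly $S\subseteq S'$ implies $\partial S\subseteq\partial S'$. We say that $H'$ \emph{blocks} $H$ if $H\subseteq H'$ and every row of $U(H)$ has weight at least $q$ in $H'$. In that case $H\subseteq\partial H'$. Consequently, a set that blocks a $(j,r)$-resistant set is $(j+1,r)$-resistant.

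The selectors of \cite{db} can be described in the same notation.

\begin{definition}
The matrix $M$ is a \emph{$(k,m,d,n)$-selector} if $|S\setminus\partial S|\ge m$ for every set $S$ of $k$ stations.
\end{definition}

\begin{lemma}\label{lem:equiv}
The matrix $M$ is a $(k,m,d,n)$-selector if and only if it has no $(1,k-m+1)$-resistant set of size at most $k$. If $M$ resolves conflicts in $R$ rounds, then it has no $(R,1)$-resistant set of size at most $k$.
\end{lemma}

\begin{proof}
The first statement follows from the monotonicity of $\partial$. For the second, let $S_j$ be the active set after $j$ rounds. All stations of $S_{j-1}$ follow their columns throughout round $j$, so no station of $\partial S_{j-1}$ succeeds in that round. Hence $S_j\supseteq\partial S_{j-1}$, and $S_R\supseteq\partial^RS_0$.
\end{proof}

We will also use the fact that earlier feedback never hurts. A \emph{feedback rule} is a nondecreasing function $f:[t]\to[t+1]$ with $f(i)>i$. Under this rule, a station whose first success is in slot $i$ is silent from slot $f(i)$ on. Both rounds and delays are given by such rules.

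\begin{lemma}\label{lem:mono}
Let $f,f'$ be feedback rules with $f(i)\le f'(i)$ for every nonzero row $i$. For every active set, a station that succeeds in slot $i$ under $f'$ succeeds in slot $i$ or earlier under $f$.
\end{lemma}

\begin{proof}
We use induction on $i$. By the statement for earlier slots, a station that has been silenced by slot $i$ under $f'$ has also been silenced under $f$. So the stations transmitting in slot $i$ under $f$ form a subset of those transmitting under $f'$. A station that succeeds in slot $i$ under $f'$ therefore either succeeds there under $f$ too, or is silent because it has succeeded before.
\end{proof}

We shall build resistant sets from the inside out, one round at a time. The stations added in one step have to be blocked in the next. To keep this cheap, we choose them at random in the following sense.

\begin{definition}
Let $\kappa>0$. A random set $X\subseteq[n]$ is \emph{$\kappa$-spread} if $\Pr\{Z\subseteq X\}\le\kappa^{|Z|}$ for every $Z\subseteq[n]$. A set $A$ of rows is \emph{$(s,\kappa)$-coverable in $V\subseteq[n]$} if there is a $\kappa$-spread random set $Y\subseteq V$ that always satisfies $|Y|\le s$ and $A\subseteq U(Y)$. We call such a $Y$ a cover of $A$.
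\end{definition}

Size bounds such as $s$ need not be integers. We record three elementary facts.
\begin{itemize}
\item[(S1)] A random set that is always contained in a $\kappa$-spread set is $\kappa$-spread.
\item[(S2)] Suppose that $X_1$ is $\kappa_1$-spread and that, given any outcome of the experiment producing $X_1$, the set $X_2$ is $\kappa_2$-spread. Then $X_1\cup X_2$ is $(\kappa_1+\kappa_2)$-spread. Indeed, $\Pr\{Z\subseteq X_1\cup X_2\}\le\sum_{Z_1\subseteq Z}\kappa_1^{|Z_1|}\kappa_2^{|Z\setminus Z_1|}$.
\item[(S3)] A $\kappa$-spread set, conditioned on an event of probability at least $1/2$, is $2\kappa$-spread.
\end{itemize}
By (S2), the union of an $(s_1,\kappa_1)$-coverable set and an $(s_2,\kappa_2)$-coverable set is $(s_1+s_2,\kappa_1+\kappa_2)$-coverable.

\section{Upper and lower bounds}\label{sec:bounds}

\subsection*{Constructions}

The selectors of \cite{db} have independent entries. We use random columns of constant weight instead, and count the ones needed to block $r$ of them.

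\begin{theorem}\label{thm:upsel}
Let $1\le d\le k\le n$ and $r\ge1$ be integers. There is a matrix with $n$ columns and $O\big((\frac kd+\frac{k^2}{d^2r})\log\frac{2nd}k\big)$ rows in which $|\partial S|<r$ whenever $|S|\le k$.
\end{theorem}

\begin{proof}
Put $u=k/d$. Replacing $r$ by $\min\{r,\lfloor u\rfloor\}$, we may assume $r\le u$. Let
$$Q=2^{12}\lceil u\rceil,\qquad w=\Big\lceil\frac ur\log\frac{2en}u\Big\rceil .$$
Then $w\ge\log(2en/r)$ and $drw\ge k\log(2en/k)$. The matrix consists of $w$ groups of $Q$ rows, which is within the stated bound. Each column has a single 1 in each group, and the positions are uniform and independent. We exclude two bad events.

The first is that $|U(X)|<\frac34rw$ for some set $X$ of $r$ stations. Expose the $rw$ ones of $X$ one at a time. Each falls in a row already used with probability at most $r/Q\le2^{-12}$. So more than $rw/4$ of them do so with probability at most $2^{rw}2^{-3rw}$. The first event therefore has probability at most $(en/r)^r4^{-rw}\le1/4$.

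The second is that, for some $X\subseteq S$ with $|X|=r$ and $|S|=k$, the columns of $S\setminus X$ have at least $a=drw/2$ ones in the rows of $U(X)$. Given the columns of $X$, this number is a sum of independent indicators with mean $\mu\le kwr/Q\le2^{-12}drw$. By the Chernoff bound, it reaches $a$ with probability at most $(e\mu/a)^a\le2^{-4drw}$. There are at most $(2en/k)^k\le2^{drw}$ pairs $(X,S)$. The second event therefore has probability at most $1/8$.

Fix a matrix for which neither event occurs. Suppose that $|S|=k$ and that $\partial S$ contains a set $X$ of size $r$. Then the columns of $S\setminus X$ have at least
$$(d+1)\cdot\tfrac34rw-rw\ge\tfrac12drw$$
ones in the rows of $U(X)$, a contradiction. Smaller sets $S$ are covered by monotonicity.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:trade}]
Round robin uses $\lceil n/d\rceil$ slots and one round. To obtain $O(F)$, put
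$$K_i=4^{-i}k\,\theta^{1-2^i}\qquad(0\le i\le R).$$
Then $K_0=k$, and $K_R<1$ because $\theta^{2^R-1}\ge k$. We ensure that at most $K_i$ stations are active after round $i$. If $K_{i-1}\le d$, round $i$ is a single all-1 row and the algorithm ends. Otherwise round $i$ is the matrix of Theorem \ref{thm:upsel}, with $\lfloor K_{i-1}\rfloor$ and $\lfloor K_i\rfloor+1$ in place of $k$ and $r$. We have
$$\frac{K_{i-1}}d\le4^{1-i}\frac{k\theta}{d^2},\qquad
\frac{K_{i-1}^2}{d^2K_i}=4^{2-i}\frac{k\theta}{d^2},\qquad
\log\frac{2nd}{\lfloor K_{i-1}\rfloor}\le\log\frac nk+2i+2^{i-1}\log\theta .$$
So round $i$ has $O(2^{-i}F)$ slots, and the total is $O(F)$.
\end{proof}

\subsection*{Short matrices have small resistant sets}

All our lower bounds come from the next theorem. It involves no division of the rows into rounds, so it would apply even if the whole matrix were replayed in every round at no extra cost.

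\begin{theorem}\label{thm:lower}
Let $d,R\ge1$ and $1\le r\le k\le n$ be integers such that $\theta=(k/r)^{1/(2^R-1)}\ge320d$. Put $\tau=k\theta/(320d)^2$. Let $M$ be a $t\times n$ matrix with $t\le(n-k)/d$ that has no $(R,r)$-resistant set of size at most $k$. Then
$$t>\frac{\tau}{20}\cdot\frac{\log(n\theta/k)}{\log\theta}.$$
If $R=1$, then also $t>\frac\tau{10}\log\big(n/(kq^2)\big)/\log(\theta/d)$.
\end{theorem}

Fix $M$ and $r$. The proof propagates two statements from $j$ to $j+1$.
\begin{itemize}
\item[] $E(j,h)$: every $V\subseteq[n]$ with $|V|\ge d\,|U(V)|+h$ contains a $(j,r)$-resistant set of size at most $h$.
\item[] $P(j,h,\lambda)$: for every $V\subseteq[n]$ with $|V|\ge\lambda$, there is a $(\lambda/|V|)$-spread random set $H\subseteq V$ that is always $(j,r)$-resistant and of size at most $h$.
\end{itemize}
Both remain true when $h$ is increased, and $E(0,h)$ holds for $h\ge r$. For the innermost sets, a simple argument that spends $q$ stations on each troublesome row is enough.

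\begin{lemma}\label{lem:simple}
Let $g\ge1$ and $t\le hg^2$. Then $E(j,h)$ implies $E(j+1,3qgh)$.
\end{lemma}

\begin{proof}
Let $|V|\ge d|U(V)|+3qgh$. While some row has weight between 1 and $d$ in $V$, delete from $V$ the stations that have a 1 in that row. This removes at most $d$ stations and at least one row of $U(V)$, so the inequality is preserved. At the end, every row of $U(V)$ has weight at least $q$ in $V$.

Start with $G=\emptyset$, and call a row \emph{open} if its weight in $G$ is less than $q$. While some $x\in V\setminus G$ has more than $g$ open rows in $C_x$, add $x$ to $G$. A row is open for at most $q$ of the added stations that contain it. Hence $|G|\le qt/g\le qgh$.

We can thus apply $E(j,h)$ to $V\setminus G$, and obtain a $(j,r)$-resistant set $H$ of size at most $h$. At most $gh$ rows of $U(H)$ are open. For each of them, take $q$ stations of $V$ that have a 1 in it. Together with $H$ and $G$, these form a set of size at most $h+2qgh$ that blocks $H$.
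\end{proof}

Iterating Lemma \ref{lem:simple} already produces the exponent $1/(2^R-1)$, but it gives no factor $\log(n/k)$. To gain that factor, each added station must take care of many open rows. The next two lemmas show that this is possible when the set to be blocked is spread.

\begin{lemma}\label{lem:kernel}
Let $H\subseteq V$ be $\kappa$-spread, let $s>0$ and $\gamma>1$, and let $\mathcal A$ be a family of sets of rows. Except with probability at most $|\mathcal A|\gamma^{-s/4}$, the set $H$ has the following property. For every $A\in\mathcal A$ and every $J\subseteq H$ with $|J|\le s$ and $A\subseteq U(J)$, there is a set $Z\subseteq J$ with $|Z|\le s/4$ such that $A\setminus U(Z)$ is $(s,\gamma\kappa)$-coverable in $V$.
\end{lemma}

\begin{proof}
Fix $A$, and let $\mathcal B$ be the event that the property fails for $A$. Suppose that $\Pr\{\mathcal B\}>\gamma^{-s/4}$. On $\mathcal B$, let $J\subseteq H$ be the first set, in some fixed order, that witnesses the failure. Choose a set $Z$, maximal under inclusion, with
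$$\Pr\{Z\subseteq J\mid\mathcal B\}\ge(\gamma\kappa)^{|Z|}.$$
It exists because the empty set qualifies. The left side is at most $\kappa^{|Z|}/\Pr\{\mathcal B\}$, so $|Z|<s/4$.

Condition on $\mathcal B$ and on $Z\subseteq J$. By the maximality of $Z$, the random set $J\setminus Z$ is then $\gamma\kappa$-spread. It has size at most $s$, and $A\setminus U(Z)\subseteq U(J\setminus Z)$. Hence the fixed set $A\setminus U(Z)$ is $(s,\gamma\kappa)$-coverable in $V$. But then no $J$ containing $Z$ witnesses a failure, which is a contradiction. A union bound over $\mathcal A$ completes the proof.
\end{proof}

The rows of $A\cap U(Z)$ remain to be covered. We treat them recursively, with the help of the following claim, which is proved in the Appendix.

\begin{claim}\label{cl:split}
Let $\ell\ge1$ be an integer and let $v>0$. Suppose that a set $A$ of rows satisfies $|A\cap C_x|\le\frac23\ell v$ for all $x\in J$. After discarding at most $6\ell|J|$ rows, one can split $A$ into $\ell$ possibly empty parts, each of which meets every $C_x$, $x\in J$, in at most $v$ rows.
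\end{claim}

\begin{lemma}\label{lem:cover}
Let $g\ge2$ be an integer, let $b\ge1$, and let $t\le hg^2b$. Let $H\subseteq V$ be $\kappa$-spread, with $|H|\le h$ always. With probability at least $1/2$, the set $H$ has the following property. If $A\subseteq U(H)$ and $|A\cap C_x|\le gb/2$ for all $x\in H$, then some $A^*\subseteq A$ with $|A\setminus A^*|\le12gh$ is $(2gh,\,g^{32b}\kappa)$-coverable in $V$.
\end{lemma}

\begin{proof}
For $p=0,1,\dots$ put $s_p=h/4^p$ and $b_p=(3/4)^pb$. Call $p$ \emph{relevant} if $s_p\ge1$ and $b_p\ge1$. Let $\mathcal A_p$ be the family of all sets of at most $s_pb_p$ rows.

If $t\le T$ and $0<a\le T$, then $\sum_{i\le a}\binom ti\le(T/a)^a(1+a/T)^t\le(eT/a)^a$. Taking $T=hg^2b$ and $a=s_pb_p$, we get
$$\log|\mathcal A_p|\le s_pb\Big(\frac34\Big)^p\log\Big(eg^2\Big(\frac{16}3\Big)^p\Big)
\le s_pb\Big(\frac34\Big)^p(3.5+2.5p)\log g\le5s_pb\log g .$$
For each relevant $p$, apply Lemma \ref{lem:kernel} with $\mathcal A_p$, $s_p$ and $\gamma=g^{28b}$. The failure probability is at most $g^{-2bs_p}\le4^{-s_p}$. These probabilities sum to at most $4^{-1}+4^{-4}+4^{-16}+\cdots<1/2$. Fix an outcome $H$ with no failure, and a set $A$ as in the statement.

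A \emph{$p$-piece} is a pair $(B,J)$ such that $J\subseteq H$, $|J|\le s_p$, $B\subseteq U(J)$, and $|B\cap C_x|\le b_p$ for all $x\in J$. For such a pair $B\in\mathcal A_p$, and $B$ is empty if $p$ is not relevant. By Claim \ref{cl:split} with $\ell=g$ and $v=b$, we can discard at most $6gh$ rows of $A$ and split the rest into $g$ sets, each of which forms a 0-piece with $H$.

Given a $p$-piece $(B,J)$ with $p$ relevant, take the set $Z\subseteq J$ provided by Lemma \ref{lem:kernel}. Put the rows of $B\setminus U(Z)$ into $A^*$. They form an $(s_p,\gamma\kappa)$-coverable set. Then apply Claim \ref{cl:split} to $B\cap U(Z)$ and $Z$, with $\ell=2$ and $v=b_{p+1}$. This discards at most $12|Z|\le3s_p$ rows and produces two $(p+1)$-pieces. Continue with these pieces until $p$ is no longer relevant.

At depth $p$ there are $g2^p$ pieces, and $\sum_pg2^ps_p\le2gh$. So at most $6gh+3\cdot2gh=12gh$ rows are discarded, and all other rows of $A$ end up in $A^*$. A relevant $p$ satisfies $2^p\le(4/3)^{3p}\le b^3$. Hence $A^*$ is a union of at most $2gb^3\le g^{4b}$ coverable sets, whose size parameters sum to at most $2gh$. It is therefore $(2gh,\,g^{4b}\gamma\kappa)$-coverable in $V$.
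\end{proof}

We can now prove the main step. Compared with Lemma \ref{lem:simple}, it tolerates $b$ times as many rows, and it pays for this only in the parameter $\lambda$.

\begin{lemma}\label{lem:step}
Let $g\ge2$ be an integer, let $b\ge1$, and suppose that $t\le hg^2b$ and $\lambda\ge qt$. Then $P(j,h,\lambda)$ implies $P(j+1,\,20qgh,\,\lambda')$, where $\lambda'=q^2g^{35b}\lambda$.
\end{lemma}

\begin{proof}
Let $|V|\ge\lambda'$. Put $\kappa=4\lambda/|V|$ and $\kappa^*=g^{32b}\kappa$. Since $4b\le g^{3b}$ and $16\le qg^{3b}$, we have
\begin{equation}\label{eq:kappa}
q^2b\kappa^*\le1\qquad\mbox{and}\qquad4q\kappa^*\le\lambda'/|V|.
\end{equation}
We choose three random sets $W$, $H$ and $Y$, in this order.

\smallskip\noindent\emph{The reserve $W$.}
Start with $W=\emptyset$, and call a row open if its weight in the current $W$ is less than $q$. In the first phase, as long as at least $|V|/4$ stations of $V\setminus W$ have more than $gb/2$ open rows, add one of them to $W$ uniformly at random. Let $G$ be the set $W$ at the end of this phase, and let $O$ be the set of rows that are open at that time. In the second phase, as long as at least $|V|/4$ stations of $V\setminus W$ have at least one open row, add one of them uniformly at random.

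As in Lemma \ref{lem:simple}, we have $|G|\le2qt/(gb)\le2qgh$ and $|W|\le qt\le|V|/4$. Given the past, each step adds any particular station with probability at most $4/|V|$. Since $qt\le\lambda$, repeated use of (S2) shows that $W$ is $\kappa$-spread.

Let $V'$ consist of those $x\in V\setminus W$ such that $|C_x\cap O|\le gb/2$ and every row of $C_x$ has weight at least $q$ in $W$. By the two stopping rules,
$$|V'|\ge|V|-|W|-|V|/2\ge|V|/4\ge\lambda .$$

\smallskip\noindent\emph{The set $H$ to be blocked.}
Given the outcome of both phases, $P(j,h,\lambda)$ provides a $\kappa$-spread $(j,r)$-resistant set $H\subseteq V'$ of size at most $h$. Draw $H$ conditioned on having the property in Lemma \ref{lem:cover}. By (S3) it is $2\kappa$-spread. Apply that property to $A=O\cap U(H)$ to obtain $A^*$. Note that $|A|\le hgb/2$.

\smallskip\noindent\emph{The covers.}
Given everything so far, draw $q$ independent $\kappa^*$-spread covers $Y_1,\dots,Y_q\subseteq V$ of $A^*$, each of size at most $2gh$. Let $Y$ be their union. For a row $i\in A^*$, let $y_l$ be the least station of $Y_l$ that has a 1 in row $i$. For $l\ne l'$ we have $\Pr\{y_l=y_{l'}\}\le\Pr\{y_l\in Y_{l'}\}\le\kappa^*$. So row $i$ has weight less than $q$ in $Y$ with probability at most $q^2\kappa^*/2$.

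By (\ref{eq:kappa}), the expected number of such rows of $A^*$ is at most $gh/4$. We condition on their number being at most $gh$, an event of probability at least $3/4$. By (S2) and (S3), the set $Y$ is then $2q\kappa^*$-spread.

\smallskip\noindent\emph{The blocking set.}
Every row of $U(H)\setminus A$ has weight at least $q$ in $G$. All but at most $13gh$ rows of $A$ have weight at least $q$ in $Y$. For each of the remaining rows, take $q$ stations of $W$ that have a 1 in it. They exist because $H\subseteq V'$. Let $H'$ consist of these stations together with $H$, $G$ and $Y$. Then $H'$ blocks $H$, so it is $(j+1,r)$-resistant, and
$$|H'|\le13qgh+h+2qgh+2qgh\le20qgh .$$
Finally, $H'\subseteq W\cup H\cup Y\subseteq V$. By (S1) and (S2), the set $H'$ is spread with parameter $3\kappa+2q\kappa^*\le4q\kappa^*$. By (\ref{eq:kappa}) this is at most $\lambda'/|V|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
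Put
$$h_i=4^ik\,\theta^{1-2^i}\quad(0\le i\le R),\qquad
g_i=\Big\lfloor\frac{\theta^{2^{i-1}}}{80q}\Big\rfloor\quad(1\le i\le R).$$
Then $h_0=k$ and $h_R=4^Rr\ge r$. Since $\theta\ge320d\ge160q$, we have $g_i\ge2$ and $g_i\ge\theta^{2^{i-1}}/(320d)$. Therefore
$$20qg_ih_i\le h_{i-1}\qquad\mbox{and}\qquad h_ig_i^2\ge4^i\tau .$$
Let $\beta=t/\tau$ and $b_i=\beta/4^i$, so that $t\le h_ig_i^2b_i$. The indices $i\in[R]$ with $b_i>1$ are $1,\dots,I$ for some $I\ge0$.

Start from $E(0,h_R)$ and apply Lemma \ref{lem:simple} with $g_i$ and $h_i$, for $i=R,\dots,I+1$. This gives $E(R-I,h_I)$. If $I=0$, then $V=[n]$ contains an $(R,r)$-resistant set of size at most $k$, because $n\ge dt+k$. This is excluded. Hence $I\ge1$ and $\beta>4$.

Let $\lambda_0=qt+k$. Since $h_I\le k$, every set of $\lambda_0$ stations contains an $(R-I,r)$-resistant set of size at most $h_I$. A uniformly random $\lambda_0$-subset of a set $V$ is $(\lambda_0/|V|)$-spread. So $P(R-I,h_I,\lambda_0)$ holds by (S1).

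Now apply Lemma \ref{lem:step} with $g_i$, $h_i$ and $b_i$, for $i=I,\dots,1$. This gives $P(R,k,\lambda)$ with $\lambda=\lambda_0\prod_{i\le I}q^2g_i^{35b_i}$. As $M$ has no $(R,r)$-resistant set of size at most $k$, we must have
\begin{equation}\label{eq:final}
n<\lambda_0\prod_{i=1}^Iq^2g_i^{35b_i}.
\end{equation}

It remains to estimate the right side. From $qt=q\beta\tau\le\beta k\theta/d$, $\beta>4$ and $\theta/d\ge320$, we get
$$\lambda_0\le(\beta+1)k\theta/d\le k(\theta/d)^\beta .$$
Moreover $q^2g_i^{35b_i}\le(qg_i)^{35b_i}\le\theta^{35\beta2^{-i-1}}$, so the product in (\ref{eq:final}) is at most $\theta^{18\beta}$. Thus $n<k\theta^{19\beta}$, and so $n\theta/k<\theta^{20\beta}$. This is the first bound.

If $R=1$, the product is $q^2g_1^{35\beta/4}\le q^2(\theta/d)^{9\beta}$. Then $n<kq^2(\theta/d)^{10\beta}$, which is the second bound.
\end{proof}

\subsection*{Proofs of the main theorems}

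Theorem \ref{thm:sel} follows from Lemma \ref{lem:equiv}, Theorem \ref{thm:upsel}, and the case $R=1$ of Theorem \ref{thm:lower}, in which $\theta=k/r$.

For the other theorems, note that an algorithm that resolves conflicts has $t\ge k/d$. If also $t<n/(2d)$, then $n>2k$, and so $t<(n-k)/d$. Lemma \ref{lem:equiv} and Theorem \ref{thm:lower} with $r=1$ now give the following statement. If $\theta_0=k^{1/(2^R-1)}\ge320d$ and $t_R(k,d,n)<n/(2d)$, then
\begin{equation}\label{eq:main}
t_R(k,d,n)=\Omega\Big(\frac{k\theta_0}{d^2}\cdot\frac{\log(n\theta_0/k)}{\log\theta_0}\Big).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:trade}]
If $\theta\ge320d$, then $\theta=\theta_0$ and the bound follows from (\ref{eq:main}). Otherwise $F/\log\theta=O(t^*)$, and $t_R(k,d,n)=\Omega(t^*)$ by Lemma \ref{lem:mono} and (\ref{eq:zhang}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
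In (i) we have $2^R-1\ge\log_{2d}k$, so $\theta=2d$. Since $d\le n/k$, it follows that $F\le4t^*$.

For (ii), suppose first that $\theta_0\ge320d$. Then (\ref{eq:main}) gives $\sqrt{\theta_0}\le\theta_0/\log\theta_0=O(Ad)$. So $\log\theta_0=O(\log(2Ad))$, and this estimate also holds if $\theta_0<320d$. Therefore
$$2^R>\log k/\log\theta_0=\Omega(\log_{2Ad}k).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
Write $t=t^{(\Delta)}(k,d,n)$, $t_1=t_1(k,d,n)$ and $\rho=\log(2+\log_Dk)\ge1$. Round robin gives $t_1\le2n/d$.

We begin with the upper bound. By Lemma \ref{lem:mono}, $t\le t_1$. This suffices if $\Delta\ge n/d$, because then $t_1\le2\Delta$. Otherwise $\Delta/t^*\le n/k$, and so $D\le4(n/k)^2$. Take $R=\lceil\rho\rceil$. In Theorem \ref{thm:trade} we then have $\theta\le D$, and hence
$$F\le3t^*D/d=6(t^*+\Delta).$$
Append $\Delta-1$ empty slots to each round of an optimal $R$-round algorithm. Every delayed acknowledgment now arrives by the end of its round. By Lemma \ref{lem:mono}, the resulting matrix resolves conflicts with delay $\Delta$. Its length is $O(t^*+\Delta\rho)$.

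We turn to the lower bound. Cut an optimal matrix for delay $\Delta$ into $R=\lceil t/\Delta\rceil$ rounds of at most $\Delta$ slots each. By Lemma \ref{lem:mono}, $t\ge t_R(k,d,n)$. If $R=1$ or $t\ge n/(2d)$, then $t\ge t_1/4$ and we are done.

Otherwise apply Theorem \ref{thm:rounds}(ii) with $A=R(1+\Delta/t^*)\ge t/t^*$. Since $\log(2Ad)=\log(RD)\le R\log D$, we obtain $R\,2^R=\Omega(\log_Dk)$. Hence $\rho=O(R)$. As $R\ge2$, it follows that $t\ge R\Delta/2=\Omega(\Delta\rho)$. Finally, $t=\Omega(t^*)$ by Lemma \ref{lem:mono} and (\ref{eq:zhang}).
\end{proof}

\section{Conclusions}

For $n\ge kd$ and $n/k\to\infty$, the roughly $\log(k/d)$ stages of the algorithm of \cite{db} can be replaced by $\log\log_{2d}k+O(1)$ rounds without changing the order of its length. No algorithm with that order of length can save more than a constant number of further rounds.

Two questions remain. The first is whether the gap $\log\theta$ in Theorem \ref{thm:trade} can be closed. For $R=d=1$ it is the long-standing gap for superimposed codes. The second is whether the hypothesis $n\ge kd$ can be removed from Theorems \ref{thm:rounds}(i) and \ref{thm:delay}. We use it only to absorb the factor $d$ inside the logarithm of Theorem \ref{thm:upsel}.

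\section*{Appendix}
\subsection*{Proof of Claim \ref{cl:split}}

Assign each row of $A$ to one of the $\ell$ parts, uniformly and independently. Fix a part and a station $x\in J$, and let $X$ be the number of rows of $C_x$ in that part. If $X>v$, discard all $X$ of these rows.

The variable $X$ is binomial, with mean $\mu\le2v/3$ and variance at most $\mu$. If $X>v$, then $X-\mu\ge X/3$, and hence
$$X\le\frac{9(X-\mu)^2}{X}\le\frac{9(X-\mu)^2}{v}.$$
The expected number of rows discarded for this part and this station is therefore at most $9\mu/v\le6$. Summing over the $\ell|J|$ pairs, we see that some assignment discards at most $6\ell|J|$ rows. After the discards, every part meets every $C_x$ with $x\in J$ in at most $v$ rows. \qed

\end{document}
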